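# Sharp Transfer of Convergence Rates from the Implicit to the Explicit Viscosity Algorithm for Quasi-Variational Inclusion and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Rao's viscosity algorithm for a common solution, assumed to exist, of a quasi-variational inclusion and a nonexpansive fixed point problem in a real Hilbert space. The step sizes may vary freely in a compact subinterval of $(0,2\alpha)$, where $\alpha$ is the constant of inverse strong monotonicity. We bound the distance of the iterates from their limit by the error of the implicit algorithm with weight $t$ and a fixed step size $\lambda$. Suppose that this error is $O(t^\gamma)$ with $0<\gamma\le1$, and that the weights are $c/(n+n_0)$ with $(1-\beta)c\ge1$, where $\beta$ is the contractive constant. Then the explicit error is $O(n^{-\gamma/(4-2\gamma)})$, and it is $O(n^{-3\gamma/4})$ if every step size equals $\lambda$. Neither exponent can be increased. In particular, there is a nonexpansive mapping of $\mathbb R^3$ for which Browder's curve converges like $t$, while Halpern's iteration with weights $1/(n+1)$ converges only like $n^{-3/4}$.

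**Keywords** variational inclusion; viscosity approximation method; Halpern iteration; rate of strong convergence.

**MR(2020) Subject Classification** 47H09; 47H05; 47J25

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $F(T)$ is the set of fixed points of a mapping $T$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. For positive quantities, $g\asymp h$ means that $g/h$ lies between two positive constants.

Let $A:H\to H$ be $\alpha$-inverse-strongly-monotone and $M:H\to2^H$ maximal monotone. The quasi-variational inclusion problem asks for $x\in H$ with

$$0\in Ax+Mx.\tag{1.1}$$

Its solution set is written $\mathrm{VI}(H,A,M)$. When $M$ is the normal cone of $C$, (1.1) is the Hartman–Stampacchia variational inequality. Given a nonexpansive mapping $S$, we look for a point of $\Omega=F(S)\cap\mathrm{VI}(H,A,M)$, which is assumed to be nonempty.

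For variational inequalities, Takahashi and Toyoda [1] gave a weakly convergent method in 2003. In 2005, Iiduka and Takahashi [2] obtained strong convergence with

$$x_{n+1}=\alpha_nu+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n).$$

Chen, Zhang and Fan [3] replaced $u$ by $f(x_n)$, where $f$ is a contraction, following Moudafi [4]. Zhang, Lee and Chan [5] replaced $P_C$ by the resolvent $J_{M,\lambda}$. In 2010, Rao [6] combined these extensions. He studied the implicit scheme

$$z_t=tf(z_t)+(1-t)SJ_{M,\lambda}(z_t-\lambda Az_t),\qquad 0<t\le1,\tag{1.2}$$

and the explicit scheme

$$\begin{cases}x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sy_n,\\ \quad y_n=J_{M,\lambda_n}(x_n-\lambda_nAx_n),\end{cases}\qquad n\ge0.\tag{1.3}$$

By [6, Theorem 3.2], $z_t$ tends to the point $p=P_\Omega f(p)$ as $t\to0$. The main result [6, Theorem 3.3] states that $x_n\to p$ if $\{\lambda_n\}\subset[a,b]\subset(0,2\alpha]$,

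$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\text{either }\sum|\alpha_{n+1}-\alpha_n|<\infty\text{ or }\frac{\alpha_{n+1}}{\alpha_n}\to1,\tag{1.4}$$

and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. (One must require $b<2\alpha$; see the final Remark.) For variational inequalities, May [7] also admits $\lambda_{n+1}-\lambda_n=o(\alpha_n)$ in place of the last condition.

These theorems do not estimate $\|x_n-p\|$. Quantitative work on related schemes provides rates for fixed point residuals [8–10] and rates of metastability [11, 12], neither of which bounds the distance to the limit at a given step. Barros, Guigues, Behling and Santos [13] obtain explicit rates for Halpern-type iterations in finite dimensions, assuming a Hölder error bound. Without an error bound, the classical approach is to let $x_n$ track $z_{\alpha_n}$ [14, 15]. Step-by-step tracking needs $\alpha_{n+1}-\alpha_n=o(\alpha_n^2)$, which excludes the weights $c/(n+n_0)$.

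In this paper we estimate $\|x_n-p\|$ in terms of the implicit scheme, with no error bound. Theorem 3.2 does so for all step sizes in $[a,b]\subset(0,2\alpha)$. Its estimate implies convergence under (1.4), so it contains Rao's theorem for $b<2\alpha$. Theorem 3.3 is a finer estimate for a constant step size and nonincreasing weights.

Suppose that $\|z_t-p\|=O(t^\gamma)$ with $0<\gamma\le1$, and that $(1-\beta)c\ge1$, where $\beta$ is the contractive constant of $f$. The two theorems give the following orders.

| Weights | Step sizes | Error of $x_n$ |
|---|---|---|
| $c/(n+n_0)$ | arbitrary in $[a,b]$ | $O(n^{-\gamma/(4-2\gamma)})$ |
| $c/(n+n_0)$ | $\lambda_n\equiv\lambda$ | $O(n^{-3\gamma/4})$ |
| $c2^{-j}$ for $2^j\le n<2^{j+1}$, $j$ large | $\lambda_n\equiv\lambda$ | $O(n^{-\gamma})$ |

Theorems 3.5 and 3.6 show that the first two exponents are best possible for every $\gamma\in(0,1]$. The first cannot be improved even if $\lambda_n$ tends monotonically to $\lambda$, in which case all of Rao's hypotheses hold. To our knowledge the second is new already for Halpern's iteration. The third line is elementary. It is included to show that the loss in the second line comes from the choice of weights.

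Two devices are borrowed. Testing the iterates against one point of the implicit curve is the method of Shioji and Takahashi [16]. The comparison of a viscosity scheme with the scheme anchored at $f(p)$ is due to Suzuki [17].

## 2. Preliminaries

**Definition 2.1** (1) A mapping of $H$ is *nonexpansive* if it is $1$-Lipschitz. It is *contractive with constant* $\beta\in[0,1)$ if it is $\beta$-Lipschitz.

(2) $A$ is *$\alpha$-inverse-strongly-monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$.

(3) The *resolvent* of a maximal monotone mapping $M$ is $J_{M,\mu}=(I+\mu M)^{-1}$, $\mu>0$. It is single-valued, everywhere defined and nonexpansive [18].

Our standing hypothesis is the following.

**(H)** $A$ is $\alpha$-inverse-strongly-monotone, $M$ is maximal monotone, $S:H\to H$ is nonexpansive, $f:H\to H$ is contractive with constant $\beta$, and $\Omega\ne\emptyset$. Moreover $0<a<b<2\alpha$, and $\lambda\in[a,b]$ is fixed.

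Put $G_\mu=J_{M,\mu}(I-\mu A)$, $T_\mu=SG_\mu$ and $\kappa=1-b/(2\alpha)>0$. The next facts are standard.

**Proposition 2.2** *Assume (H) and let $\mu\in[a,b]$. Then $G_\mu$ and $T_\mu$ are nonexpansive, $F(G_\mu)=\mathrm{VI}(H,A,M)$, $F(T_\mu)=\Omega$, and*

$$\|G_\mu x-q\|^2\le\|x-q\|^2-\kappa\|x-G_\mu x\|^2,\qquad x\in H,\ q\in\Omega.\tag{2.1}$$

**Proof** Expanding the square shows that $I-\mu A$ is nonexpansive. The equation $y=G_\mu x$ means $(x-y)/\mu-Ax\in My$, which identifies $F(G_\mu)$. Since $-Aq\in Mq$, monotonicity gives

$$\frac1\mu\langle x-y,y-q\rangle\ge\langle Ax-Aq,y-q\rangle\ge\alpha\|Ax-Aq\|^2-\|Ax-Aq\|\|x-y\|\ge-\frac{\|x-y\|^2}{4\alpha}.$$

This yields (2.1). If $x=T_\mu x$, then (2.1) forces $G_\mu x=x$, and hence $Sx=x$. □

Thus $\Omega$ is closed and convex, and the contraction $P_\Omega f$ has a unique fixed point $p$. It is the only point of $\Omega$ with $\langle f(p)-p,q-p\rangle\le0$ for all $q\in\Omega$.

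**Definition 2.3** For $0<t\le1$, let $\zeta_t$ be the unique solution of $\zeta_t=tf(p)+(1-t)T_\lambda\zeta_t$. Set

$$v=f(p)-p,\qquad\delta(t)=\|\zeta_t-p\|,\qquad\psi(t)=\langle v,\zeta_t-p\rangle.$$

For $x\in H$ and $\mu\in[a,b]$, set $D_\mu(x)=\|x-p\|^2-\|T_\mu x-p\|^2\ge0$.

After a translation of all the mappings we may assume that $p=0$, so that $v=f(0)$. We do so in the proofs of Lemmas 2.5 and 3.1 and of Theorems 3.2 and 3.3.

**Lemma 2.4** ([19]) *Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$, and let $u\in H$. Then the solution of $\zeta=tu+(1-t)T\zeta$ converges strongly to $P_{F(T)}u$ as $t\to0^+$.*

**Lemma 2.5** *Under (H), $\delta(t)\to0$ as $t\to0^+$, and for $0<t\le1$,*

$$(1-\beta)\|z_t-p\|\le\delta(t)\le(1+\beta)\|z_t-p\|,\tag{2.2}$$

$$\delta(t)^2\le\psi(t)\le\|v\|\delta(t),\qquad t\|v\|\le2\delta(t),\qquad D_\lambda(\zeta_t)\le4t\psi(t).\tag{2.3}$$

**Proof** The limit follows from Lemma 2.4. Subtracting the equations for $z_t$ and $\zeta_t$ gives $\|z_t-\zeta_t\|\le\beta\|z_t\|$, and hence (2.2).

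The inner product of $\zeta_t=tv+(1-t)T_\lambda\zeta_t$ with $\zeta_t$ gives $\delta^2\le t\psi+(1-t)\delta^2$, so $\delta^2\le\psi\le\|v\|\delta$. The same equation gives $t\|v\|\le2\delta$. Finally,

$$D_\lambda(\zeta_t)\le2\langle\zeta_t-T_\lambda\zeta_t,\zeta_t\rangle=2t\langle v-T_\lambda\zeta_t,\zeta_t\rangle\le2t(\psi+\delta^2)\le4t\psi.\qquad\square$$

In particular, both $\delta(t)$ and $\psi(t)$ are bounded by constant multiples of the error of (1.2).

For a sequence $\{\alpha_n\}\subset[0,1]$ define

$$\Pi_{m,n}=\prod_{k=m}^n\bigl(1-(1-\beta)\alpha_k\bigr),\qquad\varepsilon_m=\sup_{l\ge m}\Bigl(\alpha_l+\sum_{k=m+1}^l\Pi_{k+1,l}|\alpha_k-\alpha_{k-1}|\Bigr),$$

where an empty product equals $1$. By telescoping,

$$(1-\beta)\sum_{k=m}^n\alpha_k\Pi_{k+1,n}=1-\Pi_{m,n}\le1.\tag{2.4}$$

**Lemma 2.6** *If (1.4) holds, then $\varepsilon_m\to0$. If $\{\alpha_n\}$ is nonincreasing, then $\varepsilon_m=\alpha_m$.*

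**Proof** The sum in the definition of $\varepsilon_m$ is at most $\sum_{k=m+1}^l|\alpha_k-\alpha_{k-1}|$. This settles the summable case and the monotone case. If $\alpha_{n+1}/\alpha_n\to1$, use $|\alpha_k-\alpha_{k-1}|=o(\alpha_k)$ and (2.4). □

## 3. Main results

We begin with two inequalities. The first replaces nonexpansiveness when two different step sizes are involved. The second is affine in $\sigma(s)$ as far as the term $\|x^+-f(p)\|^2$ is concerned, so that this term can later be removed by averaging over $s$.

**Lemma 3.1** *Assume (H).*

*(1) There is a constant $C_0$, depending only on $\alpha,a,b$, such that for all $x,z\in H$ and $\mu\in[a,b]$,*

$$\langle x-p,z-p\rangle-\langle T_\mu x-p,T_\lambda z-p\rangle\le C_0\Bigl(D_\mu(x)+D_\lambda(z)+\|z-p\|\sqrt{D_\mu(x)}\Bigr).\tag{3.1}$$

*(2) Put $\sigma(t)=t/(1-t)$ and $\phi(t)=\|\zeta_t-f(p)\|^2$. If $s,t\in(0,1)$, $x\in H$ and $x^+=tf(p)+(1-t)T_\lambda x$, then*

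$$\|x^+-\zeta_s\|^2\le\|x-\zeta_s\|^2+\bigl(\sigma(s)-\sigma(t)\bigr)\bigl(\|x^+-f(p)\|^2-\phi(s)\bigr).\tag{3.2}$$

*Moreover, $\phi$ is nonincreasing on $(0,1)$.*

**Proof** (1) Let $y=G_\mu x$ and $w=G_\lambda z$. We have $\|Sy\|\le\|y\|\le\|x\|$, and by (2.1),

$$\kappa\|x-y\|^2\le D_\mu(x),\qquad2\langle x-y,y\rangle\le\|x\|^2-\|y\|^2\le D_\mu(x).\tag{3.3}$$

The same relations hold for $z$, $w$ and $D_\lambda(z)$. The left side of (3.1) equals

$$\langle x-y,z\rangle+\bigl(\langle y,w\rangle-\langle Sy,Sw\rangle\bigr)+\langle y,z-w\rangle.$$

The first term is at most $\|z\|\sqrt{D_\mu(x)/\kappa}$. Expanding $\|Sy-Sw\|^2\le\|y-w\|^2$ shows that the second is at most $\frac12(D_\mu(x)+D_\lambda(z))$.

For the third term, the monotonicity of $M$ and the inverse strong monotonicity of $A$ give

$$\Bigl\langle\frac{x-y}\mu-\frac{z-w}\lambda,y-w\Bigr\rangle\ge\langle Ax-Az,y-w\rangle\ge-\frac{\|(x-y)-(z-w)\|^2}{4\alpha}.$$

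Multiplying by $\lambda<2\alpha$ and rearranging, we obtain

$$\langle y,z-w\rangle\le\frac\lambda\mu\langle x-y,y\rangle+\frac\lambda\mu\|x-y\|\|w\|+\langle z-w,w\rangle+\|x-y\|^2+\|z-w\|^2.$$

Now (3.3), $\|w\|\le\|z\|$ and $\lambda/\mu\le b/a$ prove (3.1).

(2) We have

$$T_\lambda x-T_\lambda\zeta_s=(x^+-\zeta_s)+\sigma(t)(x^+-v)-\sigma(s)(\zeta_s-v).$$

Since $T_\lambda$ is nonexpansive,

$$\begin{aligned}\|x-\zeta_s\|^2&\ge\|x^+-\zeta_s\|^2+2\sigma(t)\langle x^+-v,x^+-\zeta_s\rangle-2\sigma(s)\langle\zeta_s-v,x^+-\zeta_s\rangle\\&=\bigl(1+\sigma(t)+\sigma(s)\bigr)\|x^+-\zeta_s\|^2+\bigl(\sigma(t)-\sigma(s)\bigr)\bigl(\|x^+-v\|^2-\phi(s)\bigr).\end{aligned}$$

This implies (3.2). For $x=x^+=\zeta_t$, inequality (3.2) becomes $(\sigma(s)-\sigma(t))(\phi(t)-\phi(s))\ge0$. □

Our first theorem makes no assumption on the variation of the step sizes.

**Theorem 3.2** *Assume (H). Let $\{x_n\}$ be generated by (1.3) with $x_0\in H$, $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}\subset[a,b]$. There is a constant $K$, depending only on $\alpha,\beta,a,b$, such that*

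$$\|x_{n+1}-p\|\le\Pi_{m,n}\|x_m-p\|+K\Bigl(\sqrt{\psi(s)}+\sqrt{\varepsilon_m}\,\frac{\delta(s)}s\Bigr)\tag{3.4}$$

*whenever $0\le m\le n$, $0<s\le1$ and $K\varepsilon_m\le s$. In particular, if (1.4) holds, then $x_n\to p$ strongly.*

**Proof** Write $\varepsilon=\varepsilon_m$, $\zeta=\zeta_s$, $\delta=\delta(s)$ and $\psi=\psi(s)$. We shall take $K\ge\max\{2,8C_0\}$, so that

$$\alpha_k\le\varepsilon\le s/2,\qquad2C_0\alpha_k/s\le1/4,\qquad k\ge m.\tag{3.5}$$

Restart the iteration from $p=0$ at time $m$:

$$h_m=0,\qquad g_k=T_{\lambda_k}h_k,\qquad h_{k+1}=\alpha_kf(h_k)+(1-\alpha_k)g_k.$$

Step $k$ of (1.3) is a mapping with Lipschitz constant $1-(1-\beta)\alpha_k$. Hence $\|x_{n+1}-h_{n+1}\|\le\Pi_{m,n}\|x_m\|$, and it suffices to estimate $X=\max_{m\le k\le n+1}\|h_k\|$. Put

$$D_k=D_{\lambda_k}(h_k),\qquad B=\psi+\delta X+\varepsilon\delta^2/s^2.$$

First, we bound $\langle v,h_{k+1}\rangle$ for $m\le k\le n$. Apply (3.1) with $x=h_k$ and $z=\zeta$. Using $T_\lambda\zeta=\zeta-sv+sT_\lambda\zeta$ and (2.3), we get

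$$\langle h_k,\zeta\rangle-\langle g_k,\zeta-sv\rangle\le C_0\bigl(D_k+\delta\sqrt{D_k}\bigr)+4C_0s\psi+s\delta X.$$

We also have

$$\|\zeta-sv\|=(1-s)\|T_\lambda\zeta\|\le\delta,\qquad\|h_{k+1}-g_k\|\le\alpha_k(\|v\|+2X)\le2\varepsilon(\delta/s+X).$$

Replacing $g_k$ by $h_{k+1}$ therefore gives

$$s\langle v,h_{k+1}\rangle\le\langle\zeta,h_{k+1}-h_k\rangle+C_0\bigl(D_k+\delta\sqrt{D_k}\bigr)+(4C_0+3)sB.\tag{3.6}$$

Secondly, we absorb the terms containing $D_k$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the convexity of $\|\cdot\|^2$ yield

$$\begin{aligned}\|h_{k+1}\|^2&\le\alpha_k\|f(h_k)-v\|^2+(1-\alpha_k)\|g_k\|^2+2\alpha_k\langle v,h_{k+1}\rangle\\&\le\bigl(1-(1-\beta)\alpha_k\bigr)\|h_k\|^2-\tfrac12D_k+2\alpha_k\langle v,h_{k+1}\rangle.\end{aligned}$$

Insert (3.6), and use (3.5) together with

$$\frac{2C_0\alpha_k\delta}s\sqrt{D_k}\le\frac{D_k}4+\frac{4C_0^2\alpha_k^2\delta^2}{s^2}.$$

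With $C_1=4C_0^2+8C_0+6$, the result is

$$\|h_{k+1}\|^2\le\bigl(1-(1-\beta)\alpha_k\bigr)\|h_k\|^2+\frac{2\alpha_k}s\langle\zeta,h_{k+1}-h_k\rangle+C_1\alpha_kB.$$

Next, fix $l\in[m,n]$ and put $w_k=\alpha_k\Pi_{k+1,l}$. Iterating the last inequality and using (2.4), we obtain

$$\|h_{l+1}\|^2\le\frac2s\sum_{k=m}^lw_k\langle\zeta,h_{k+1}-h_k\rangle+\frac{C_1B}{1-\beta}.$$

The weights satisfy

$$|w_k-w_{k-1}|\le\Pi_{k+1,l}|\alpha_k-\alpha_{k-1}|+\varepsilon(\Pi_{k+1,l}-\Pi_{k,l}).$$

Since $h_m=0$, summation by parts bounds the sum above by

$$\delta X\Bigl(w_l+\sum_{k=m+1}^l|w_k-w_{k-1}|\Bigr)\le2\varepsilon\delta X.$$

Taking the maximum over $l$ gives $X^2\le C_2B$, where $C_2=2+C_1/(1-\beta)$. By (2.3), $C_2\delta X\le\frac12X^2+\frac12C_2^2\psi$. Therefore

$$X^2\le(2C_2+C_2^2)\bigl(\psi+\varepsilon\delta^2/s^2\bigr),$$

and (3.4) holds with $K=\max\{2,8C_0,C_2+1\}$.

Finally, assume (1.4) and fix $s$. In (3.4) let $n\to\infty$ and then $m\to\infty$. Lemma 2.6 gives $\limsup_n\|x_n-p\|\le K\sqrt{\psi(s)}$. By Lemma 2.5, the right side tends to $0$ as $s\to0$. □

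For a constant step size we compare the iterates with a polygon inscribed in the curve $t\mapsto\zeta_t$. More vertices reduce the error in (3.2), but they may lengthen the polygon. Balancing these two effects gives the following estimate.

**Theorem 3.3** *Assume (H), and let $\{x_n\}$ be generated by (1.3) with $\lambda_n\equiv\lambda$. Let $m\le n$ and suppose that $\frac12\ge\alpha_m\ge\dots\ge\alpha_n>0$. Put $\bar\delta=\max_{m\le k\le n}\delta(\alpha_k)$ and $\bar\psi=\max_{m\le k\le n}\psi(\alpha_k)$. Then*

$$\|x_{n+1}-p\|\le\Pi_{m,n}\|x_m-p\|+\frac{10}{1-\beta}\Bigl(\bar\delta+\bigl[(n-m)(\alpha_m-\alpha_n)\bigr]^{1/4}\,\bar\psi^{1/4}\,\bar\delta^{1/2}\Bigr).\tag{3.7}$$

*Here $\bar\psi^{1/4}\bar\delta^{1/2}\le\|v\|^{1/4}\bar\delta^{3/4}$.*

**Proof** The last assertion follows from (2.3). Define

$$h_m=0,\qquad h_{k+1}=\alpha_kv+(1-\alpha_k)T_\lambda h_k,\qquad X=\max_{m\le k\le n+1}\|h_k\|.$$

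For $m\le k\le n$ we have

$$\|x_{k+1}-h_{k+1}\|\le\bigl(1-(1-\beta)\alpha_k\bigr)\|x_k-h_k\|+\beta\alpha_kX.$$

By (2.4), this gives

$$\|x_{n+1}\|\le\Pi_{m,n}\|x_m\|+X/(1-\beta).\tag{3.8}$$

If $\bar\delta=0$, then $v=0$ by (2.3), so $X=0$. We may thus assume that $\bar\delta>0$.

First, we construct the polygon. Write $\sigma_k=\sigma(\alpha_k)$ and $\phi_k=\phi(\alpha_k)$. Then $\sigma_k$ is nonincreasing and $\phi_k$ is nondecreasing in $k$. Since $\alpha_m\le\frac12$, and since $\phi=\|v\|^2-2\psi+\delta^2$ with $\delta^2\le\psi$, we have

$$\sigma_m-\sigma_n\le4(\alpha_m-\alpha_n),\qquad\phi_n-\phi_m\le2\bar\psi.$$

Let $J\ge1$ be an integer. Divide each of the intervals $[m,n]$ and $[\sigma_n,\sigma_m]$ into $J$ disjoint intervals of equal length, leaving a degenerate interval undivided. Group the indices $k$ according to the pieces that contain $k$ and $\sigma_k$. By monotonicity, this splits $\{m,\dots,n\}$ into at most $2J$ groups of consecutive indices. Each group $\{i,\dots,j\}$ satisfies

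$$j-i\le(n-m)/J,\qquad\sigma_i-\sigma_j\le4(\alpha_m-\alpha_n)/J.\tag{3.9}$$

For $k$ in this group write $\sigma_k=\theta_k\sigma_i+(1-\theta_k)\sigma_j$ with $\theta_k\in[0,1]$, taking $\theta_k=1$ if $\sigma_i=\sigma_j$. Set

$$c_k=\theta_k\zeta_{\alpha_i}+(1-\theta_k)\zeta_{\alpha_j},$$

and put $c_{m-1}=0$. We have $\|c_k\|\le\bar\delta$, and within a group $c_k$ moves monotonically along a segment. Each segment, and each jump between two groups, has length at most $2\bar\delta$. Hence

$$\sum_{k=m}^n\|c_k-c_{k-1}\|\le(8J-1)\bar\delta.\tag{3.10}$$

Secondly, we apply (3.2) with $x=h_k$ and $t=\alpha_k$, once for $s=\alpha_i$ and once for $s=\alpha_j$. Add the two inequalities with weights $\theta_k$ and $1-\theta_k$. The coefficient of $\|h_{k+1}-v\|^2$ vanishes. Furthermore,

$$\theta_k\|x-\zeta_{\alpha_i}\|^2+(1-\theta_k)\|x-\zeta_{\alpha_j}\|^2-\|x-c_k\|^2$$

does not depend on $x$. We obtain

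$$\|h_{k+1}-c_k\|^2\le\|h_k-c_k\|^2+\eta_k,\qquad\eta_k=\theta_k(1-\theta_k)(\sigma_i-\sigma_j)(\phi_j-\phi_i)\ge0.\tag{3.11}$$

Put $Q=(n-m)(\alpha_m-\alpha_n)\bar\psi$. Since $\eta_i=0$, (3.9) shows that the sum of $\eta_k$ over the group is at most $J^{-2}(n-m)(\alpha_m-\alpha_n)(\phi_j-\phi_i)$. Summing over all groups gives $\sum_{k=m}^n\eta_k\le2Q/J^2$.

Finally, (3.11) and induction on $l\in[m,n]$ yield

$$\|h_{l+1}-c_l\|\le\sum_{k=m}^l\|c_k-c_{k-1}\|+\Bigl(\sum_{k=m}^l\eta_k\Bigr)^{1/2}.$$

The induction step uses $(L+\sqrt E)^2+\eta\le(L+\sqrt{E+\eta})^2$ for $L,E,\eta\ge0$. Together with (3.10), this gives

$$X\le8J\bar\delta+\sqrt{2Q}/J.$$

For $J=\max\{1,\lceil Q^{1/4}\bar\delta^{-1/2}\rceil\}$ we get $X\le10(\bar\delta+Q^{1/4}\bar\delta^{1/2})$. Now (3.7) follows from (3.8). □

**Corollary 3.4** *Assume (H), and suppose that the solution of (1.2) satisfies $\|z_t-p\|=O(t^\gamma)$ as $t\to0^+$, where $0<\gamma\le1$. Let $(1-\beta)c\ge1$ and $n_0\ge c$. Then every sequence generated by (1.3) has the following properties.*

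*(1) If $\alpha_n=c/(n+n_0)$ and $\{\lambda_n\}\subset[a,b]$, then $\|x_n-p\|=O(n^{-\gamma/(4-2\gamma)})$.*

*(2) If $\alpha_n=c/(n+n_0)$ and $\lambda_n\equiv\lambda$, then $\|x_n-p\|=O(n^{-3\gamma/4})$.*

*(3) If $\lambda_n\equiv\lambda$, and $\alpha_n=c2^{-j}$ for $2^j\le n<2^{j+1}$ and all large $j$, then $\|x_n-p\|=O(n^{-\gamma})$.*

**Proof** By Lemma 2.5, $\delta(t)$ and $\psi(t)$ are $O(t^\gamma)$. For (1) and (2), let $n$ be large and apply the theorems to the indices from $m=\lfloor n/2\rfloor$ to $n-1$. Note that $\Pi_{m,n-1}\to2^{-(1-\beta)c}\le\frac12$.

In case (1), $\varepsilon_m=\alpha_m=O(1/n)$. We may therefore use (3.4) with $s=K'n^{-1/(2-\gamma)}$, where $K'$ is a sufficiently large constant. Both $\psi(s)$ and $\varepsilon_m\delta(s)^2/s^2$ are then $O(n^{-\gamma/(2-\gamma)})$. In case (2) we use (3.7), where the factor in square brackets is bounded.

In either case, if $\theta<1$ denotes the asserted exponent, then

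$$n^\theta\|x_n-p\|\le\bigl(2^{\theta-1}+o(1)\bigr)m^\theta\|x_m-p\|+O(1).$$

By induction, $n^\theta\|x_n-p\|$ is bounded.

In case (3), (3.7) gives

$$\|x_{n+1}-p\|\le\Pi_{2^j,n}\|x_{2^j}-p\|+O(2^{-j\gamma}),\qquad2^j\le n<2^{j+1}.$$

The product over a whole block is at most $1/e<2^{-\gamma}$. Hence $\|x_{2^j}-p\|=O(2^{-j\gamma})$, and the same inequality covers the remaining indices. □

We now prove that the exponents in (1) and (2) are best possible. In both constructions $A=0$ and $f$ is constant, so the examples are admissible for all $\alpha$ and $\beta$.

**Theorem 3.5** *Let $0<\gamma\le1$, $n_0\ge c\ge1$ and $\alpha_n=c/(n+n_0)$. There are a nonexpansive mapping $S:\mathbb R^3\to\mathbb R^3$ with a fixed point, a point $u\in\mathbb R^3$ and a number $\epsilon>0$ such that, for $A=M=0$, $f\equiv u$ and every $x_0$,*

$$\|z_t-p\|\asymp t^\gamma\quad(t\to0^+),\qquad\lim_{n\to\infty}n^{3\gamma/4}\|x_n-p\|=\epsilon.$$

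**Proof** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and let $u=(1,0)$. We prescribe a spiral orbit and build $S$ around it. For large real $r$ define

$$\xi(r)=\frac{2c}\gamma r^{-\gamma},\qquad w(r)=r^{-3\gamma/4}\exp(ir^{\gamma/4}),$$

$$\eta(r)=\xi(r+1)-\frac c{r-c}\bigl(1-\xi(r+1)\bigr),\qquad U(r)=\frac{w(r+1)}{w(r)},\qquad V(r)=\frac c{r-c}\,w(r+1).$$

Put $g=\xi-\eta$ and $q=g'/\xi'$. As $r\to\infty$, we have $g\sim c/r$, $g'\sim-c/r^2$ and $\xi'=-2cr^{-1-\gamma}$. Thus $q\sim\frac12r^{\gamma-1}$. From

$$\frac{w'(r)}{w(r)}=-\frac{3\gamma}{4r}+\frac{i\gamma}4r^{\gamma/4-1},\qquad U(r)=\exp\int_r^{r+1}\frac{w'}w,$$

we obtain

$$1-|U|\sim\frac{3\gamma}{4r},\qquad\operatorname{Im}U\sim\frac\gamma4r^{\gamma/4-1},\qquad U'=O(r^{\gamma/4-2}),$$

$$V=O(r^{-1-3\gamma/4}),\qquad V'=O(r^{-2-\gamma/2}).$$

Fix $r_0>c$ so large that $0<q\le1$ and $q(1-|U|)\ge\frac\gamma4r^{\gamma-2}$ for $r\ge r_0$.

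First, we define $S$. For $\epsilon>0$ let

$$E=\{0\}\cup\{(\xi(r),\omega):r\ge r_0,\ |\omega|\le\epsilon r^{-3\gamma/4}\}.$$

This set is compact. It is convex because the bound on $|\omega|$ is a constant multiple of the concave function $\xi^{3/4}$. Define a continuous mapping $T:E\to\mathbb R\times\mathbb C$ by

$$T0=0,\qquad T(\xi(r),\omega)=\bigl(\eta(r),\,U(r)\omega+\epsilon V(r)\bigr).$$

At a point of $E\setminus\{0\}$ its derivative is

$$(h,k)\mapsto\bigl((1-q)h,\ Wh+Uk\bigr),\qquad W=\frac{U'\omega+\epsilon V'}{\xi'}.$$

Here $|W|\le C\epsilon r^{\gamma/2-1}$, with $C$ independent of $\epsilon$, $r$ and $\omega$. Choose $\epsilon$ so small that $|W|^2\le q(1-|U|)$ on $E\setminus\{0\}$. By convexity of the square,

$$|Wh+Uk|^2\le\frac{|W|^2h^2}{1-|U|}+|U||k|^2\le qh^2+|k|^2.$$

Since $(1-q)^2+q\le1$, the derivative has norm at most $1$. Hence $T$ is nonexpansive on the convex set $E\setminus\{0\}$, and on $E$ by continuity. Put $S=TP_E$. Then $S$ is nonexpansive and $S0=0$.

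Secondly, we compute the implicit curve. For large $r$ let

$$t=\frac{g(r)}{1-\eta(r)}\sim\frac cr,\qquad\omega=\frac{(1-t)\epsilon V(r)}{1-(1-t)U(r)}.$$

Then $|\omega|\le\epsilon|V|/|\operatorname{Im}U|=O(r^{-\gamma})$, so the point $z=(\xi(r),\omega)$ lies in $E$ for large $r$. By the choice of $t$ and $\omega$ it satisfies $z=tu+(1-t)Sz$, and therefore $z=z_t$. By continuity, every small $t$ arises in this way. Thus $\|z_t\|\asymp t^\gamma$, and $p=0$ by Lemma 2.5.

Finally, put $Y(r)=(\xi(r),\epsilon w(r))\in E$. The definitions of $\eta$, $U$ and $V$ give

$$Y(r+1)=\frac cr\,u+\Bigl(1-\frac cr\Bigr)SY(r),\qquad r\ge r_0.$$

So $Y(n+n_0)$ satisfies (1.3) for all large $n$. Its distance from $x_n$ is then multiplied by at most $1-\alpha_n$ at each step, and is therefore $O(n^{-c})=o(n^{-3\gamma/4})$. Since $\|Y(r)\|\sim\epsilon r^{-3\gamma/4}$, the proof is complete. □

**Theorem 3.6** *Let $0<\gamma\le1$, $\theta=\gamma/(4-2\gamma)$, $n_0\ge c\ge1$ and $\alpha_n=c/(n+n_0)$. Let $0<a<b<2\alpha$ and $\lambda\in[a,b]$. There are data satisfying (H) in $H=\ell^2$, a starting point $x_0$ and a monotone sequence $\{\lambda_n\}\subset[a,b]$ with limit $\lambda$, such that $\|z_t-p\|\le t^\gamma$ for $0<t\le1$ and*

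$$\limsup_{n\to\infty}n^{\theta'}\|x_n-p\|=\infty\qquad\text{for every }\theta'>\theta.$$

**Proof** First, we prove a claim in the plane. Fix $\mu\in[a,b]$ with $\mu\ne\lambda$. There are constants $C_\mu\ge1$ and $c_\mu>0$ such that, for every large $N$, some problem in $\mathbb C=\mathbb R^2$ with $A=0$, $f\equiv1$ and $\Omega=\{0\}$ satisfies

$$|z_t|\le C_\mu t^\gamma\quad(0<t\le1),\qquad|x_N|\ge c_\mu N^{-\theta}\quad\text{if }x_0=0\text{ and }\lambda_n\equiv\mu.\tag{3.12}$$

The constants in the proof of this claim do not depend on $N$.

Let $Mx=i\omega x$, where the real number $\omega$ has modulus $N^{-1/2}/(4b)$ and the sign of $\lambda-\mu$. For $\nu>0$, the resolvent $J_{M,\nu}$ is multiplication by $\rho_\nu e^{-i\arctan\nu\omega}$, where $\rho_\nu=(1+\nu^2\omega^2)^{-1/2}$. Put

$$\eta=N^{-\theta},\qquad\varphi=\arctan\lambda\omega-\arctan\mu\omega.$$

Then $\varphi\asymp N^{-1/2}$. Since $\theta\le\frac12$, we also have $0<\varphi\le\eta/4$.

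In the orthonormal basis $e_1=e^{-i\eta}$, $e_2=ie^{-i\eta}$, define a real-linear nonexpansive mapping $L$ by

$$Le_1=(1-q)e_1,\qquad Le_2=e_2,\qquad q=1-\frac{\tan(\eta-\varphi)}{\tan\eta}\asymp N^{\theta-1/2}.$$

Since $1=e_1\cos\eta+e_2\sin\eta$ and $e^{-i\varphi}=e_1\cos(\eta-\varphi)+e_2\sin(\eta-\varphi)$, the point $L(e^{-i\varphi})$ is the real number $\sin(\eta-\varphi)/\sin\eta$.

Let $P$ be the projection onto the half-plane $\{\operatorname{Re}x\le\Lambda\eta^2\}$, where the constant $\Lambda\ge1$ will be fixed below. Define $Sx=PL(e^{i\arctan\mu\omega}x)$. Then $S$ is nonexpansive, $\Omega=\{0\}$, and

$$T_\mu x=PL(\rho_\mu x),\qquad T_\lambda x=PL(\rho_\lambda e^{-i\varphi}x).$$

For real $x\ge0$ we have $T_\lambda x=\min\{\rho x,\Lambda\eta^2\}$, where

$$\rho=\rho_\lambda\frac{\sin(\eta-\varphi)}{\sin\eta}\in(0,1),\qquad\frac1{1-\rho}=O(N^{1/2-\theta}).$$

Thus $z_t$ is real and nonnegative, and

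$$z_t\le\min\Bigl\{\frac t{1-\rho},\ t+\Lambda\eta^2\Bigr\}\le t+\Bigl(\frac t{1-\rho}\Bigr)^\gamma(\Lambda\eta^2)^{1-\gamma}.$$

Because $\gamma(\frac12-\theta)=2\theta(1-\gamma)$, the powers of $N$ cancel. This proves the first half of (3.12).

Now let $x_0=0$ and $\lambda_n\equiv\mu$. The triangle with vertices $0$, $1$ and $e_2\sin\eta$ is mapped into itself by $L$ and by multiplication by $\rho_\mu$. It is also mapped into itself by $P$, since its third vertex has real part $\sin^2\eta\le\Lambda\eta^2$. So it contains every $x_k$.

Write $x_k=\xi_ke_1+\chi_ke_2$. Then $0\le\xi_k\le1$ and $0\le\chi_k\le\sin\eta$. The projection $P$ does not increase the $e_1$-coordinate, so $\xi_{k+1}\le\alpha_k+(1-q)\xi_k$. For $N/2\le k\le N$ it follows that

$$\xi_k\le e^{-qN/4}+\frac{\alpha_{\lfloor N/4\rfloor}}q\le CN^{-1/2-\theta}\le C\eta^2,$$

where $C$ does not depend on $\Lambda$.

Take $\Lambda=C+1$. For these $k$ we have $\operatorname{Re}L(\rho_\mu x_k)\le\xi_k+\chi_k\sin\eta\le\Lambda\eta^2$. Hence $P$ leaves $L(\rho_\mu x_k)$ fixed, and

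$$\chi_{k+1}=\alpha_k\sin\eta+(1-\alpha_k)\rho_\mu\chi_k.$$

In this range $\alpha_k\asymp1/N$ and $(1-\alpha_k)\rho_\mu=1-O(1/N)$. Iterating from $\lceil N/2\rceil$ to $N-1$ gives $\chi_N\ge c_\mu\eta$. This proves (3.12).

Secondly, we combine the planar problems. Choose a monotone sequence $\mu_j\to\lambda$ in $[a,b]\setminus\{\lambda\}$, and put $r_j=2^{-j}/C_{\mu_j}$ for $j\ge1$. Given integers $0=N_0<N_1<\cdots$, let $S_j$ and $M_j$ be the mappings constructed above for $\mu_j$ and $N_j$. On the real Hilbert space $\ell^2(\mathbb C)$ define

$$A=0,\qquad Mx=(M_jx^{(j)})_j,\qquad Sx=\bigl(r_jS_j(x^{(j)}/r_j)\bigr)_j,\qquad f\equiv(r_j)_j.$$

The mapping $M$ is bounded, linear and skew, hence maximal monotone. The mapping $S$ is nonexpansive, and $\Omega=\{0\}$. Both schemes act coordinatewise, so (3.12) gives $\|z_t\|\le t^\gamma$.

Let $x_0=0$, and let $\lambda_n=\mu_j$ for $N_{j-1}\le n<N_j$. The sequence $x_n^{(j)}/r_j$ and the planar orbit in (3.12) both stay in the unit disc. They obey the same recursion between the times $N_{j-1}$ and $N_j$. At time $N_j$ their distance is therefore at most

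$$2\prod_{k=N_{j-1}}^{N_j-1}(1-\alpha_k),$$

which is $O(1/N_j)$ when $N_{j-1}$ is fixed. We may thus choose the $N_j$ successively so large that

$$\|x_{N_j}\|\ge\tfrac12r_jc_{\mu_j}N_j^{-\theta}\ge N_j^{-\theta-1/j}.$$

This proves the theorem. □

**Remark** (1) For $b<2\alpha$, Theorem 3.2 contains [6, Theorem 3.3] and adds an error estimate to it. The value $b=2\alpha$, which the statement in [6] permits, has to be excluded. Take $H=\mathbb R$, $A=I$, $\alpha=1$, $M=0$, $S=-I$, $f\equiv1$, $x_0=1$ and $\lambda_n\equiv2$. Then $\Omega=\{0\}$, but $x_n\equiv1$.

(2) With $A=M=0$, $f\equiv u$, $\beta=0$ and $c=n_0=1$, Corollary 3.4(2) and Theorem 3.5 concern Halpern's iteration with weights $1/(n+1)$. An order $\gamma\in(0,1]$ for Browder's curve gives the order $3\gamma/4$ for this iteration, and in general no more.

(3) The exponent in Corollary 3.4(3) is also best possible. For $t=c2^{-j}$ and large $j$ we have $\|x_{2^{j+1}}-z_t\|\le e^{-1}\|x_{2^j}-z_t\|$, whence

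$$(1-e^{-1})\|z_t-p\|\le\|x_{2^j}-p\|+\|x_{2^{j+1}}-p\|.$$

It suffices to apply this to the mapping of Theorem 3.5.

(4) By Lemma 2.5, an order $\gamma>1$ can occur only if $f(p)=p$. The hypothesis of Corollary 3.4 does not require an error bound. For example, if $T_\lambda$ is linear and $v=(I-T_\lambda)w$, then $\zeta_t-p=t(I-(1-t)T_\lambda)^{-1}v$ has norm at most $2t\|w\|$, whether or not $I-T_\lambda$ has closed range.
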